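# The Worst-Case Error Exponent of Concatenated Polar Coding Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the concatenated scheme in which $\lambda$ steps of Arikan's polarization transformation are combined with $2^\lambda$ long outer codes that are decoded one after the other. The fraction of the error exponent that survives this decomposition, with the best rate split, is studied. Its worst case over all discrete binary memoryless symmetric (BMS) channels and all rates below capacity is shown to be $(2/3)^\lambda$, up to an absolute constant factor. Without polarization the fraction is $(1/2)^\lambda$. The result is first proved for the random coding and expurgated exponent $E(W,R)$, and then for the true reliability function and arbitrary outer codes. As a byproduct, standard polar codes satisfy $P_e\le N\exp\{-cN^{\beta}E(W,R)\}$ for every such channel, rate and blocklength $N=2^\lambda$. Here $c>0$ is an absolute constant and $\beta=\log_2(4/3)\approx0.415$. This value of $\beta$ cannot be increased. The proofs use the published bound $4.714$ on the scaling exponent.

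## I. Introduction

Arikan's polar codes [1] achieve the capacity of BMS channels under successive cancellation (SC) decoding. One way to improve their reliability is to stop the polarization after $\lambda$ steps, and to protect each of the $2^\lambda$ sub-channels by a good outer code. Constructions with BCH, Reed–Solomon and convolutional outer codes appear in [2]–[4].

In this scheme each outer code has blocklength $N_1$. The $j$-th symbols of all the outer codewords form the input of the $j$-th polar encoder, so the total blocklength is $N=2^\lambda N_1$. The receiver works in stages. At stage $i$ it uses the earlier decisions to compute $N_1$ log-likelihood ratios (LLRs), and passes them to the decoder of the $i$-th outer code.

Goldin and Burshtein [5] derived an achievable error exponent $E_\lambda(W,R)$ for this scheme over a channel $W$ at rate $R$. They compared it with the exponent $E(W,R)$ of a single code of blocklength $N$. They also compared it with the exponent $E(W,R)/2^\lambda$ of a naive scheme, which sends $2^\lambda$ separate codewords of length $N_1$. Their plots show that the advantage over the naive scheme grows with $\lambda$. Analytically, they showed that polarization causes no loss relative to the naive scheme for $\lambda=1$, for the random coding exponent, and under a condition on the rate.

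In this work we ask what fraction of $E(W,R)$ the scheme is guaranteed to keep when nothing is known about the channel or the rate. We prove that
$$
c\,(2/3)^\lambda\;\le\;\inf_{W,\;0<R<I(W)}\frac{E_\lambda(W,R)}{E(W,R)}\;\le\;(2/3)^\lambda ,
$$
where $I(W)$ is the capacity and $c>0$ is an absolute constant. Thus polarization improves on the naive scheme by a factor of order at least $(4/3)^\lambda$, for every channel and rate. The worst case is approached by high rate codes over very good channels. We do not evaluate $c$, so the lower bound is mainly informative for large $\lambda$.

The closest earlier results are of two kinds. Alsan and Telatar [6] proved that a polarization step does not decrease the average of Gallager's function, and Arikan [7] proved the corresponding statement for the dispersion. These results hold for all channels, but do not quantify a uniform gain. The speed of polarization has been quantified in separate asymptotic regimes. These include a fixed rate [8], a fixed error probability [9]–[12], moderate deviations and error floors [11], [13], and low capacity [14]. To our knowledge, there is no earlier sharp comparison with $E(W,R)$ that holds for all channels and rates at once. We use [6] and the scaling bound of Mondelli, Hassani and Urbanke [11]. Our arguments also draw on the bootstrapping idea of [8] and the test function method of [9].

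Section II fixes the notation and lists the results that we use. Section III proves the bounds displayed above. Section IV shows that the same law holds for optimal outer codes and the true reliability function. Section V treats standard polar codes, and Section VI concludes.

## II. Background on Polar Codes and Error Exponents

Throughout, $W$ is a BMS channel with a finite output alphabet that is neither noiseless nor useless. Rates are measured in nats, and $h$ is the binary entropy function in nats, with inverse $h^{-1}$ taking values in $[0,1/2]$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Such a constant does not depend on the channel, on $\lambda$, or on any other parameter. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

Let $X$ be a uniform input and $Y$ the output. Put $p=\min_xP(X=x\mid Y)$ and $z=2\sqrt{p(1-p)}$, and define
$$
H=\mathbb E\,h(p),\qquad I=\ln2-H,\qquad Z=\mathbb E\,z,\qquad \nu=\mathbb E\,z^2 .
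$$
Then $I$ is the capacity and $Z\in(0,1)$ is the Bhattacharyya parameter. We write $I(W)$, $Z(W)$, etc., when the channel must be specified. Jensen's inequality and the standard bounds $z^2\ln2\le h(p)\le z\ln2$ give
$$
Z^2\le\nu\le Z,\qquad H\le Z\ln2,\qquad I\le2(1-Z).\tag{1}
$$

A polarization step maps $W$ to BMS channels $W^-$ and $W^+$ with [1], [9]
$$
I(W^-)+I(W^+)=2I,\qquad Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.\tag{2}
$$
Since $1-z^2=(1-2p)^2$, and $1-2p$ is multiplied when independent bits are added,
$$
1-\nu(W^-)=(1-\nu)^2.\tag{3}
$$
The sub-channels after $\lambda$ steps are denoted $W_0,\dots,W_{2^\lambda-1}$. Let $W^{(k)}$ be obtained from $W$ by $k$ independent, equiprobable choices of sign, so that $W^{(\lambda)}$ is a uniformly chosen sub-channel. Let $Z_k=Z(W^{(k)})$, and let $w_k$ be the number of plus signs among the first $k$ choices.

Set $\omega=2^{-1/4.714}=0.8632\ldots$. The computer-assisted proof of the scaling bound in [11, Theorems 1 and 2] constructs a continuous function $f:[0,1]\to[0,1]$, positive on $(0,1)$, such that
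$$
f(x^2)+f(y)\le2\omega f(x)\qquad\text{for }0<x<1,\quad x\sqrt{2-x^2}\le y\le2x-x^2 .
$$
By (2) and Markov's inequality, for each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$, independent of $W$, such that
$$
P(\epsilon\le Z_k\le1-\epsilon)\le C_\epsilon\,\omega^k\qquad\text{for all }k\ge0.\tag{4}
$$
What matters below is that $\omega<\sqrt3/2=0.8660\ldots$.

Gallager's function [15] equals $\rho\ln2-\psi_W(\rho)$, where
$$
\psi_W(\rho)=\ln\mathbb E\left(p^{1/(1+\rho)}+(1-p)^{1/(1+\rho)}\right)^{1+\rho}.
$$
The function $\psi_W$ is convex, with $\psi_W(0)=0$, $\psi_W'(0)=H$ and $\psi_W(1)=\ln(1+Z)$. The theorem of Alsan and Telatar [6] states that
$$
\psi_{W^-}(\rho)+\psi_{W^+}(\rho)\le2\psi_W(\rho)\qquad\text{for }\rho\ge0.\tag{5}
$$
For $R>0$, let $E(W,R)$ be the larger of the random coding and expurgated exponents,
$$
E(W,R)=\max\Big\{\max_{0\le\rho\le1}\big[\rho(\ln2-R)-\psi_W(\rho)\big],\ \sup_{\rho\ge1}\rho\big[\ln2-R-\ln(1+Z^{1/\rho})\big]\Big\}.
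$$
It is positive exactly when $R<I$, and it satisfies [15, Sec. 5.7]
$$
E(W,R)\le\tfrac12\ln(1/Z)\qquad\text{for }R>0.\tag{6}
$$
As in [5], we set $E(W,0)=\infty$. For $\lambda\ge1$, the exponent of the concatenated scheme, normalized by $N$, is
$$
E_\lambda(W,R)=2^{-\lambda}\max_{R_i\ge0,\ \sum_iR_i=2^\lambda R}\ \min_iE(W_i,R_i).\tag{7}
$$

## III. Bounds on the Error Exponent

### A. The rate backoff

The optimization in (7) becomes an average if we fix the exponent and ask how far below capacity each outer code must operate. Define
$$
D_W(s)=\begin{cases}\ln(1+Z^s)-H,&0\le s\le1,\\ s\,\psi_W(1/s)-H,&s\ge1.\end{cases}
$$
This function is continuous and nonincreasing, with $D_W(0)=I$ and $D_W(\infty)=0$. Substituting $s=1/\rho$ gives, for $R>0$,
$$
E(W,R)=\sup_{s>0}\frac{I-R-D_W(s)}{s}.\tag{8}
$$
The *backoff* at exponent $t>0$ is
$$
\Delta_W(t)=\min_{s\ge0}\,[D_W(s)+st]\ \le\ I .
$$

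**Lemma 1.** *Let $t>0$ and $0<R<I$. Then*
$$
E(W,R)\ge t\iff\Delta_W(t)\le I-R,\qquad\quad
2^\lambda E_\lambda(W,R)\ge t\iff\mathbb E\,\Delta_{W^{(\lambda)}}(t)\le I-R.\tag{9}
$$
*Moreover, for all $s\ge0$,*
$$
D_{W^-}(s)+D_{W^+}(s)\le2D_W(s),\tag{10}
$$
*and consequently $E_\lambda(W,R)\ge E(W,R)/2^\lambda$.*

*Proof.* For any $R>0$, the ratio in (8) tends to $-\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Hence $E(W,R)\ge t$ if and only if $D_W(s)+st\le I-R$ for some $s>0$. The value $s=0$ never satisfies this inequality, so the first equivalence follows. It also holds for $R=0$, when both sides are true.

Thus the rates that give exponent at least $t$ over $W_i$ form the interval $[0,I(W_i)-\Delta_{W_i}(t)]$. Summing over $i$ and using (2) gives the second equivalence.

For $s\ge1$, (10) follows from (5) and the conservation of $H$. For $s\le1$ it follows because $x\mapsto\ln(1+x^s)$ is concave and nondecreasing, and $Z(W^-)+Z(W^+)\le2Z$. Iterating (10) gives $\mathbb E\,\Delta_{W^{(\lambda)}}(t)\le\Delta_W(t)$, and (9) yields the last claim. ∎

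The last claim extends the comparison in [5] to all $\lambda$ and all rates. To go further we need estimates of $D_W$ that are uniform in the channel.

**Lemma 2.** *For $0\le s\le1$ and $x=Z^s$,*
$$
x(1-x)/8\le D_W(s)\le x.\tag{11}
$$
*For $s\ge1$ and $a\ge1$,*
$$
\frac{\nu(1-Z)}{s}\lesssim D_W(s)\lesssim\frac Zs,\qquad D_W(as)\lesssim\frac{D_W(s)}a.\tag{12}
$$

The proof is given in Appendix A. The next lemma will allow us to trade a constant factor in the backoff for a constant factor in the exponent.

**Lemma 3.** *If $0<t\le\frac12\ln(1/Z)$ and $a\ge1$, then $\Delta_W(t/a^2)\lesssim\Delta_W(t)/a$.*

The proof is given in Appendix B.

### B. The backoff under polarization

Let $\gamma=4/3$. For $\lambda\ge0$ and $t>0$ define
$$
\Psi_\lambda(W,t)=\mathbb E\,\Delta_{W^{(\lambda)}}(\gamma^\lambda t).
$$
Then $\Psi_\lambda(W,t)\le I$, and for $\lambda\ge1$,
$$
\Psi_\lambda(W,t)=\tfrac12\Psi_{\lambda-1}(W^-,\gamma t)+\tfrac12\Psi_{\lambda-1}(W^+,\gamma t).\tag{13}
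$$
We will show that $\Psi_\lambda(W,t)\lesssim\Delta_W(t)$. That is, the target exponent may be multiplied by $4/3$ at every step while the average backoff stays within a constant factor. We start with three bounds that depend on the channel only through $Z$. The first one explains the number $4/3$.

**Lemma 4.** *For $0\le s\le1/2$, $\Psi_\lambda(W,t)\le4Z^s+st$.*

*Proof.* Let $s_k=s2^{-w_k}$. By (2), a minus step multiplies $(16Z_k)^{s_k}$ by at most $2^{s_k}$, and a plus step multiplies it by $4^{-s_k}$. The convex function $u\mapsto(2^u+4^{-u})/2$ is at most $1$ at $u=0$ and at $u=1/2$, and hence between them. Therefore $(16Z_k)^{s_k}$ is a supermartingale, and
$$
\mathbb E\,Z_\lambda^{s_\lambda}\le(16Z)^s\le4Z^s .
$$
By (11), $\Delta_{W^{(\lambda)}}(\gamma^\lambda t)\le Z_\lambda^{s_\lambda}+s_\lambda\gamma^\lambda t$. It remains to note that $\mathbb E\,s_\lambda=(3/4)^\lambda s$. ∎

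**Lemma 5.** $\Psi_\lambda(W,t)\lesssim\sqrt{(1-Z)t}$.

The proof is given in Appendix C. It is the only place where (4) is used. The next bound interpolates between the last two.

**Lemma 6.** $\Psi_\lambda(W,t)\lesssim\sqrt{Zt}+t$.

*Proof.* We show by induction on $\lambda$ that, for a sufficiently large absolute constant $B\ge7$,
$$
\Psi_\lambda(W,t)\le6B\sqrt{Zt}+Bt\qquad\text{for all }W\text{ and }t.\tag{14}
$$
For $\lambda=0$ this follows from (12) with $s=\max\{1,\sqrt{Z/t}\}$. For $Z\ge1/100$ it follows from Lemma 5, for every $\lambda$. These two cases fix $B$.

Now let $\lambda\ge1$ and $Z<1/100$. Since $Z(W^-)\le2Z$, the induction hypothesis bounds the first term of (13) by
$$
6B\sqrt{2/3}\,\sqrt{Zt}+\tfrac23Bt .
$$
If $Z\le t$, Lemma 4 with $s=1/2$ bounds the second term of (13) by $\frac12(4Z+\gamma t/2)\le\frac73t\le\frac13Bt$. This gives (14).

If $Z>t$, then $t\le\sqrt{Zt}$, and the induction hypothesis bounds the second term by
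$$
3BZ\sqrt{\gamma t}+\tfrac23Bt\le\left(0.35+\tfrac23\right)B\sqrt{Zt}.
$$
Since $6\sqrt{2/3}+0.35+2/3<6$, we again obtain (14). ∎

These bounds are not yet sufficient, because the backoff of a good channel is not determined by $Z$. For example, the dispersion is of order $Z$ for an erasure channel, but of order $Z^2\ln^2Z$ for a binary symmetric channel. We resolve this by separating the initial run of minus steps. After the first plus step, the Bhattacharyya parameter is controlled by $\nu$, which also bounds $D_W$ from below.

**Lemma 7.** *For all $W$, $\lambda\ge0$ and $t>0$, $\Psi_\lambda(W,t)\lesssim\Delta_W(t)$.*

*Proof.* Choose $s$ such that $\Delta_W(t)=D_W(s)+st$. We distinguish three cases.

*Case 1: $Z\ge1/4$.* If $s\le1$, then (11) and (1) give
$$
\Delta_W(t)\ge D_W(1)\gtrsim1-Z\gtrsim I\ge\Psi_\lambda(W,t).
$$
If $s>1$, then (12) and $\nu\ge1/16$ give $\Delta_W(t)\gtrsim(1-Z)/s+st\ge2\sqrt{(1-Z)t}$. The claim follows from Lemma 5.

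*Case 2: $Z<1/4$ and $s\le1/2$.* By (1) and $\ln(1+x)\ge x\ln2$ on $[0,1]$,
$$
D_W(s)\ge(Z^s-Z)\ln2\ge\tfrac12Z^s\ln2 .
$$
The claim follows from Lemma 4.

*Case 3: $Z<1/4$ and $s>1/2$.* Here $D_W(s)\gtrsim\nu/s$. For $s\ge1$ this is (12), and for $1/2<s<1$ it follows from $D_W(s)\ge D_W(1)$. Therefore
$$
\Delta_W(t)\gtrsim\sqrt{\nu t}+t.\tag{15}
$$
Let $U_k$ be obtained from $W$ by $k$ minus steps. Conditioning on the position of the first plus step,
$$
\Psi_\lambda(W,t)=2^{-\lambda}\Delta_{U_\lambda}(\gamma^\lambda t)+\sum_{k=0}^{\lambda-1}2^{-k-1}\Psi_{\lambda-k-1}(U_k^+,\gamma^{k+1}t).\tag{16}
$$
By (10), $D_{U_\lambda}(s)\le2^\lambda D_W(s)$. The first term of (16) is thus at most $D_W(s)+(2/3)^\lambda st\le\Delta_W(t)$.

For the other terms, (1)–(3) give
$$
Z(U_k^+)=Z(U_k)^2\le\nu(U_k)\le2^k\nu .
$$
By Lemma 6, the sum in (16) is at most an absolute constant times
$$
\sum_{k\ge0}\left[(2/3)^{k/2}\sqrt{\nu t}+(2/3)^kt\right]\lesssim\sqrt{\nu t}+t .
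$$
The claim now follows from (15). ∎

### C. The high signal-to-noise ratio limit

We will use the following identity, valid for $x>0$:
$$
\min_{s\ge0}\left[\ln(1+Z^s)+sx\ln(1/Z)\right]=h(\min\{x,1/2\}).\tag{17}
$$
The minimum is attained at $Z^s=x/(1-x)$ if $x<1/2$, and at $s=0$ otherwise.

**Lemma 8.** *Fix $\lambda\ge1$ and $0<R<\ln2$. Let $\delta=h^{-1}(\ln2-R)$, and let $\tau$ solve*
$$
\mathbb E\,h\big(\min\{\tau2^{-w_\lambda},1/2\}\big)=\ln2-R.\tag{18}
$$
*Along any sequence of channels with $Z\to0$,*
$$
\frac{E(W,R)}{\ln(1/Z)}\to\delta,\qquad\frac{2^\lambda E_\lambda(W,R)}{\ln(1/Z)}\to\tau .
$$
*Furthermore, $\tau/\delta\to(4/3)^\lambda$ as $R\to\ln2$.*

*Proof.* Suppose that $Z(U)\to0$ and $t/\ln(1/Z(U))\to x>0$. Then $t\to\infty$, so the minimum defining $\Delta_U(t)$ is eventually attained in $[0,1]$. The minimizer in (17) also tends to $0$. Hence
$$
H(U)+\Delta_U(t)\to h(\min\{x,1/2\}).
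$$
Together with (9), this gives the limit of $E(W,R)/\ln(1/Z)$.

By (2), $Z^{2^{w_\lambda}}\le Z_\lambda\le(2^\lambda Z)^{2^{w_\lambda}}$. Hence, for $t=u\ln(1/Z)$ with $u>0$ fixed,
$$
H+\mathbb E\,\Delta_{W^{(\lambda)}}(t)\to\mathbb E\,h\big(\min\{u2^{-w_\lambda},1/2\}\big).
$$
The right side is continuous in $u$, and strictly increasing until it reaches $\ln2$. The second limit now follows from (9).

As $R\to\ln2$, both $\tau$ and $\delta$ tend to $0$. For fixed $b>0$ we have $h(b\tau)\sim b\,h(\tau)$. Since $\mathbb E\,2^{-w_\lambda}=(3/4)^\lambda$, (18) gives $h(\delta)\sim h((3/4)^\lambda\tau)$. As $h(x)\sim x\ln(1/x)$ near zero, this implies $\delta\sim(3/4)^\lambda\tau$. ∎

### D. The worst-case exponent

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\lambda\ge1$,*
$$
c\,(2/3)^\lambda\le\inf_{W,\;0<R<I(W)}\frac{E_\lambda(W,R)}{E(W,R)}\le(2/3)^\lambda .
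$$

*Proof.* Let $t=E(W,R)$. By (6) and (9), $0<t\le\frac12\ln(1/Z)$ and $\Delta_W(t)\le I-R$. Lemmas 7 and 3 give an absolute constant $C\ge1$ such that, for every $a\ge1$,
$$
\Psi_\lambda(W,t/a^2)\le C\Delta_W(t)/a .
$$
Taking $a=C$ gives $\mathbb E\,\Delta_{W^{(\lambda)}}(\gamma^\lambda t/C^2)\le I-R$. By (9), $2^\lambda E_\lambda(W,R)\ge\gamma^\lambda t/C^2$. This is the lower bound, with $c=C^{-2}$.

The upper bound follows from Lemma 8, by letting $Z\to0$ and then $R\to\ln2$. ∎

The constant $c$ cannot be taken to be $1$. For example, let $W$ be the binary erasure channel (BEC) with erasure probability $1/2$, and let $R=\frac13\ln2$. For $\lambda=1$ the exponents of $W$, $W^-$ and $W^+$ are all attained at $\rho=1$. Then $E=\ln\frac43-R$ and $E_1=\frac14(\ln\frac87+\ln\frac85-2R)$, so $E_1/E\approx0.624$.

We also obtain a bound on the dispersion $V_\lambda(W)=2^{-\lambda}\big(\sum_i\sqrt{V(W_i)}\big)^2$ introduced in [5]. Here $V(W)=\psi_W''(0)$ is the channel dispersion. Since $\Delta_W(t)\sim\sqrt{2V(W)t}$ as $t\to0$, Lemma 7 gives
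$$
V_\lambda(W)\lesssim(3/2)^\lambda V(W),
$$
compared with $2^\lambda V(W)$ for the naive scheme. We do not claim that the base $3/2$ is optimal for the dispersion alone.

## IV. Arbitrary Outer Codes

Below the critical rate, it is not known in general whether $E(W,R)$ is the best possible exponent. We now show that the $(2/3)^\lambda$ law does not depend on this question.

Let $E^*(W,R)$ be the reliability function, that is, the upper limit of $-\frac1n\ln P_e$ for the best codes of length $n$ and rate at least $R$. Define $E^*_\lambda(W,R)$ in the same way for the concatenated scheme, with $N_1\to\infty$ and normalization by $N$. The outer codes may be arbitrary, and the decoder at each stage may be any function of the $N_1$ LLRs that it receives.

**Lemma 9.** *For every $W$ and $R>0$, $E(W,R)\le E^*(W,R)\lesssim E(W,R)$.*

The proof, which combines Lemma 2 with classical converse bounds, is given in Appendix D.

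**Theorem 2.** *For every $W$, $0<R<I(W)$ and $\lambda\ge1$, we have $E^*_\lambda(W,R)\asymp E_\lambda(W,R)$. Consequently,*
$$
\inf_{W,\;0<R<I(W)}\frac{E^*_\lambda(W,R)}{E^*(W,R)}\asymp(2/3)^\lambda .
$$

*Proof.* Suppose that a genie supplies each stage with the correct earlier codewords. By channel symmetry and the linearity of the inner code, the LLRs at stage $i$ are then distributed as those of $N_1$ independent uses of $W_i$. This holds whatever the other outer codewords are. The actual decoder errs if and only if some genie-aided stage errs. Hence its error probability lies between $\max_iP_{e,i}$ and $\sum_iP_{e,i}$, where $P_{e,i}$ is the error probability of the $i$-th outer code over $W_i$. The bound by the sum gives $E_\lambda^*\ge E_\lambda$.

Conversely, take a sequence of schemes that attains $E^*_\lambda$. Pass to a subsequence on which the outer rates converge to limits $R_i$, so that $\sum_iR_i\ge2^\lambda R$. For each $i$ with $R_i>0$ and each $0<R'<R_i$, the bound by the maximum and Lemma 9 give
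$$
2^\lambda E^*_\lambda(W,R)\le E^*(W_i,R')\lesssim E(W_i,R').
$$
Let $R'\to R_i$. Lowering the rates so that their sum is $2^\lambda R$ cannot decrease any exponent, so (7) gives $E^*_\lambda\lesssim E_\lambda$. The last claim follows from Theorem 1 and Lemma 9. ∎

In particular, the concatenated scheme with the outer codes of [5] has an exponent at least a constant times $(4/3)^\lambda$ larger than that of the naive scheme. This holds even if the naive scheme uses the best codes that exist.

## V. A Bound for Standard Polar Codes

Since Theorem 1 is uniform in $\lambda$, it also gives information about polar codes without outer codes. Let $N=2^\lambda$ with $\lambda\ge1$, and let $\beta=\log_2(4/3)$.

**Theorem 3.** *Let $c$ be the constant of Theorem 1.*

*(a) Let $K\ge1$ and $R=(K/N)\ln2<I(W)$. Under SC decoding, the polar code that uses the $K$ sub-channels with the smallest Bhattacharyya parameters satisfies*
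$$
P_e\le K\exp\{-2cN^{\beta}E(W,R)\}.
$$

*(b) Let $\beta'>\beta$ and $c'>0$. For every sufficiently large $N$ there is a dimension $K$ with the following property, where $R=(K/N)\ln2$. For any $B>0$, if $W$ is a BEC with sufficiently small erasure probability, then every choice of $K$ information indices has*
$$
P_e>B\exp\{-c'N^{\beta'}E(W,R)\},
$$
*even under maximum-likelihood decoding.*

*Proof.* (a) Let $t=c\gamma^\lambda E(W,R)=cN^\beta E(W,R)$. By Theorem 1 there are rates $R_i$, with sum $K\ln2$, such that $E(W_i,R_i)\ge t$ for all $i$. Each $R_i$ is at most $\ln2$, so at least $K$ of them are positive. For these indices, (6) gives $Z(W_i)\le e^{-2t}$. The SC error probability is at most the sum of the Bhattacharyya parameters of the information indices [1].

(b) Let $j=\lfloor\lambda/3\rfloor\ge1$. A row of the polar transformation whose index has $w$ plus signs has Hamming weight $2^w$. Let $K$ exceed by one the number of indices with $w>j$. Any $K$ rows then include one of weight at most $2^j$. Over a BEC with erasure probability $Z$, it follows that $P_e\ge Z^{2^j}/2$.

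On the other hand,
$$
1-K/N\ge\binom\lambda j\Big/N=N^{\log_23-5/3-o(1)} .
$$
Therefore $\delta=h^{-1}(\ln2-R)\ge N^{\log_23-5/3-o(1)}$, and
$$
2^j/\delta\le N^{2-\log_23+o(1)}=N^{\beta+o(1)} .
$$
For large $N$ we thus have $2^j<c'N^{\beta'}\delta$. By Lemma 8, $\exp\{-c'N^{\beta'}E(W,R)\}=Z^{c'N^{\beta'}\delta(1+o(1))}$ as $Z\to0$. This is $o(Z^{2^j})$. ∎

For a fixed channel and rate, the error probability of polar codes is $\exp\{-N^{1/2+o(1)}\}$ [8]. Theorem 3 shows that the power $1/2$ drops to exactly $\log_2(4/3)$ when one bound must cover all channels and rates.

Theorem 3 also explains why a result like (4) is needed. Lemma 5 with $\lambda=0$, together with (9), gives $E(W,R)\gtrsim(I-R)^2$. Part (a) therefore implies that the scaling exponent of polar codes is at most $2/\beta\approx4.819$. The bounds $6$ and $5.702$ of [9] and [10] are above this threshold. The bounds $4.714$ and $4.63$ of [11] and [12] are below it.

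## VI. Conclusion

We determined, up to an absolute constant, the fraction of the error exponent that a concatenated polar scheme retains in the worst case over discrete BMS channels and rates. It is $(2/3)^\lambda$, both for the exponents of [5] and for optimal outer codes. The same analysis gave an error bound for standard polar codes in terms of $E(W,R)$, with the best possible power of the blocklength. The best value of the constant in Theorem 1, and the corresponding law for larger kernels, remain open.

## Appendix A: Proof of Lemma 2

The upper bound in (11) follows from $\ln(1+x)\le x$. For the lower bound, (1) and $Z\le x$ give $D_W(s)\ge\ln(1+x)-x\ln2$. This function vanishes at $0$ and $1$, and its second derivative is at most $-1/4$ on $[0,1]$. Hence it is at least $x(1-x)/8$.

To prove (12) we show that, for $0\le\rho\le1$,
$$
\psi_W''(\rho)\asymp(1-Z)M(\rho),\qquad M(\rho)=\mathbb E\left[z^{2/(1+\rho)}\ln^2(e/z)\right],\tag{19}
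$$
where the integrand is taken to be zero at $z=0$. Put
$$
\alpha=\frac1{1+\rho}\in[\tfrac12,1],\qquad q=\frac{p^\alpha}{p^\alpha+(1-p)^\alpha},\qquad v(q)=q(1-q)\ln^2\frac{1-q}q .
$$
Let $\mathbb E_\rho$ denote expectation with weight proportional to $(p^\alpha+(1-p)^\alpha)^{1+\rho}$. The normalized weight lies in $[1/2,2]$. The first two derivatives of $(1+\rho)\ln(p^\alpha+(1-p)^\alpha)$ with respect to $\rho$ are $h(q)$ and $\alpha v(q)$. Therefore
$$
\psi_W''(\rho)=\operatorname{Var}_\rho h(q)+\alpha\,\mathbb E_\rho v(q)\asymp S,\qquad S=\operatorname{Var}_\rho h(q)+\mathbb E_\rho v(q).
$$
Define $m=v+h^2$ and $k=v+(\ln2-h)^2$. By continuity and the expansions at the two endpoints of $[0,1/2]$,
$$
m(q)\asymp q\ln^2(1/q),\qquad k(q)\asymp(1-2q)^2 .
$$
In the same way, $v\gtrsim m$ on $[0,1/4]$ and $v\gtrsim k$ on $[1/8,1/2]$.

We claim that $S\asymp\mathbb E_\rho m\cdot\mathbb E_\rho k$. A variance is at most the second moment about any point, so $S\le\min\{\mathbb E_\rho m,\mathbb E_\rho k\}$. Since $m+k\ge(\ln2)^2/2$, the larger of these two expectations is bounded below. This proves the upper bound.

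For the lower bound, let $q'$ be an independent copy of $q$ under $\mathbb E_\rho$. Then
$$
2S=\mathbb E_\rho\left[v(q)+v(q')+(h(q)-h(q'))^2\right].
$$
The expression in brackets is $\gtrsim m(q)k(q')$, because $m$ and $k$ are bounded. Indeed, the first term suffices if $q\le1/4$, the second if $q'\ge1/8$, and the third otherwise. This proves the claim.

Next, $q\asymp z^{2\alpha}$ and $\ln(1/q)\asymp\ln(e/z)$, so $\mathbb E_\rho m\asymp M(\rho)$. With $L=\ln\frac{1-p}p$ we have $1-2q=\tanh(\alpha L/2)\asymp\tanh(L/2)=1-2p$. Hence $k(q)\asymp1-z^2\asymp1-z$, and $\mathbb E_\rho k\asymp1-Z$. This proves (19).

Finally, Taylor's formula gives, for $s\ge1$,
$$
sD_W(s)=\int_0^1(1-u)\,\psi_W''(u/s)\,du\asymp(1-Z)\int_0^1(1-u)M(u/s)\,du .
$$
The function $M$ is nondecreasing, so the right side is nonincreasing in $s$. This gives $D_W(as)\lesssim D_W(s)/a$. In particular $sD_W(s)\lesssim D_W(1)\le Z$. Since $M\ge\nu$, we also get $sD_W(s)\gtrsim\nu(1-Z)$. ∎

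## Appendix B: Proof of Lemma 3

Write $D=D_W$, and let $s_1=\min\{1,\ln2/\ln(1/Z)\}$. We first show that
$$
D(as)\lesssim D(s)/a\qquad\text{for }s\ge s_1,\ a\ge1.\tag{20}
$$
For $s\ge1$ this is (12). If $s_1\le s<1$, then $x=Z^s\le1/2$, and $D(s)\ge x/16$ by (11). Note that $ux^u\le2x$ for all $u\ge1$. If $as\le1$, then $D(as)\le x^a\le2x/a$. If $as>1$, then (12) gives
$$
D(as)\lesssim\frac Z{as}=\frac1a\cdot\frac1s\,x^{1/s}\le\frac{2x}a .
$$
This proves (20).

Next we find $s\ge s_1$ with $D(s)+st\lesssim\Delta_W(t)$. Let $s_0$ attain the minimum defining $\Delta_W(t)$. If $s_0\ge s_1$, take $s=s_0$. Otherwise take $s=s_1$, so that $D(s_1)\le D(s_0)\le\Delta_W(t)$. In this case $x_1=Z^{s_1}\ge1/2$. The assumption on $t$ and (11) then give
$$
s_1t\le\tfrac12\ln(1/x_1)\le1-x_1\le16D(s_1),
$$
as required.

For this $s$, (20) yields
$$
\Delta_W(t/a^2)\le D(as)+st/a\lesssim[D(s)+st]/a\lesssim\Delta_W(t)/a .\qquad∎
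$$

## Appendix C: Proof of Lemma 5

Define
$$
\phi(x)=\frac{1-x}{\sqrt{\ln(1/x)}},\qquad0<x<1,
$$
so that $\phi(x)\le\sqrt{1-x}\le1$. Let $t_0=\frac12\ln(1/Z)$. For $t\le t_0$, Lemma 3 gives $\Delta_W(t)\lesssim\Delta_W(t_0)\sqrt{t/t_0}\le I\sqrt{t/t_0}$. For $t>t_0$ the same bound follows from $\Delta_W\le I$. By (1), for every channel and every $t$,
$$
\Delta_W(t)\lesssim\phi(Z)\sqrt t.\tag{21}
$$

We now bound $\mathbb E\,\phi(Z_\lambda)$. First, $\phi(Z^2)/\phi(Z)=(1+Z)/\sqrt2$. As $Z\to0$, (2) gives $\phi(Z(W^-))/\phi(Z)\to1$, uniformly in $W$. Also, (1) and (3) give
$$
1-Z(W^-)\le1-\nu(W^-)=(1-\nu)^2\le4(1-Z)^2 .
$$
Thus $\phi(Z(W^-))/\phi(Z)\le2\sqrt{\ln(1/Z)}$, which tends to $0$ as $Z\to1$. The average of the plus and minus ratios therefore tends to $(1+2^{-1/2})/2<0.854$ as $Z\to0$, and to $2^{-1/2}$ as $Z\to1$. Hence there is an absolute constant $\epsilon\in(0,1/2)$ such that
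$$
\tfrac12\left[\phi(Z(W^-))+\phi(Z(W^+))\right]\le0.86\,\phi(Z)\qquad\text{if }Z\notin[\epsilon,1-\epsilon].\tag{22}
$$
By (22), (4) and $\phi\le1$,
$$
\mathbb E\,\phi(Z_{k+1})\le0.86\,\mathbb E\,\phi(Z_k)+C_\epsilon\omega^k .
$$
Since $0.86<\omega$, it follows that, for every initial channel,
$$
\mathbb E\,\phi(Z_k)\lesssim\omega^k.\tag{23}
$$

It remains to recover the dependence on the initial channel. Let $T$ be the smaller of $\lambda$ and the first time at which $Z_k\in[\epsilon,1-\epsilon]$. By (22) and optional stopping, $\mathbb E[\omega^{-T}\phi(Z_T)]\le\phi(Z)$. Moreover,
$$
\mathbb E\left[\phi(Z_\lambda)\mid T,W^{(T)}\right]\lesssim\omega^{\lambda-T}\phi(Z_T).
$$
This is trivial when $T=\lambda$. When $T<\lambda$ it follows by applying (23) to $W^{(T)}$, since $\phi$ is bounded below on $[\epsilon,1-\epsilon]$. Therefore $\mathbb E\,\phi(Z_\lambda)\lesssim\omega^\lambda\phi(Z)$.

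Applying (21) to the sub-channels, and using $\omega\sqrt\gamma<1$, we obtain
$$
\Psi_\lambda(W,t)\lesssim(\omega\sqrt\gamma)^\lambda\phi(Z)\sqrt t\le\sqrt{(1-Z)t}.\qquad∎
$$

## Appendix D: Proof of Lemma 9

The inequality $E\le E^*$ is the coding theorem [15]. For the other direction we use two classical bounds [15, Sec. 5.8], [16].

The first is the sphere-packing bound,
$$
E^*(W,R)\le\sup_{\rho\ge0}\,[\rho(\ln2-R)-\psi_W(\rho)].
$$
It settles the case $R\ge I$, so assume that $R<I$.

The second is the two-codeword bound. If two codewords of length $n$ are at Hamming distance $d$, then one of them has error probability at least $Z^de^{-o(n)}$. Apply this to the better half of the codewords of a code of rate $R$. By the Hamming bound, two of them are at distance at most $(2\delta+o(1))n$, where $\delta=h^{-1}(\ln2-R)$. Hence $E^*(W,R)\le2g$, where, by (17),
$$
g=\delta\ln(1/Z)=\max_{\rho>0}\rho\left[\ln2-R-\ln(1+Z^{1/\rho})\right].\tag{24}
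$$
The function maximized in (24) is concave in $\rho$.

Let $t=E(W,R)$, and let $\rho_0>0$ attain the maximum in the definition of $E(W,R)$. If $\rho_0<1$, then by concavity $t$ equals the sphere-packing bound. If $\rho_0>1$, then by concavity $t=g$. In both cases $E^*\le2t$.

Suppose finally that $\rho_0=1$. Then $t=\ln2-R-\ln(1+Z)$, and optimality of $\rho_0$ gives $\ln2-R\ge\psi_W'(1)$. Therefore
$$
t\ge\psi_W'(1)-\psi_W(1)=\int_0^1\rho\,\psi_W''(\rho)\,d\rho\gtrsim\int_0^1(1-\rho)\,\psi_W''(\rho)\,d\rho=D_W(1)\ge\frac{Z(1-Z)}8 .
$$
The middle inequality uses (19) and the monotonicity of $M$, and the last uses (11).

If $Z\ge1/2$, then $g\le\frac12\ln(1/Z)\le1-Z\lesssim t$. Now let $Z<1/2$. In (24), values $\rho\ge1$ contribute at most $t$. Values $\rho<1$ contribute at most $\ln2-R\le t+Z\lesssim t$. Thus $E^*(W,R)\le2g\lesssim t$ in this case as well. ∎

## References

[1] E. Arikan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

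[2] P. Trifonov and P. Semenov, "Generalized concatenated codes based on polar codes," in *Proc. ISWCS*, 2011.

[3] H. Mahdavifar, M. El-Khamy, J. Lee, and I. Kang, "Performance limits and practical decoding of interleaved Reed–Solomon polar concatenated codes," *IEEE Trans. Commun.*, vol. 62, no. 5, 2014.

[4] Y. Wang, K. R. Narayanan, and Y.-C. Huang, "Interleaved concatenations of polar codes with BCH and convolutional codes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2, 2016.

[5] D. Goldin and D. Burshtein, "Performance bounds of concatenated polar coding schemes," arXiv:1710.08379, 2017.

[6] M. Alsan and E. Telatar, "Polarization improves $E_0$," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014. See also arXiv:1207.6788.

[7] E. Arikan, "Varentropy decreases under the polar transform," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[8] E. Arikan and E. Telatar, "On the rate of channel polarization," in *Proc. ISIT*, 2009.

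[9] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[10] D. Goldin and D. Burshtein, "Improved bounds on the finite length scaling of polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[11] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[12] H.-P. Wang, T.-C. Lin, A. Vardy, and R. Gabrys, "Sub-4.7 scaling exponent of polar codes," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023.

[13] H.-P. Wang and I. Duursma, "Polar code moderate deviation: Recovering the scaling exponent," arXiv:1806.02405, 2018.

[14] M. Fereydounian, H. Hassani, M. V. Jamali, and H. Mahdavifar, "Channel coding at low capacity," arXiv:1811.04322, 2018.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

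[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, 1967.
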